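# Safe Policy Improvement in Polynomial Time: Nearly Tight Bounds for Robust Baseline Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with an inaccurate model often needs a policy that provably does no worse than the one in use. Petrik, Chow and Ghavamzadeh proposed maximizing the worst-case improvement over $\ell_1$ balls of transition probabilities, and showed that this is NP-hard. We determine, up to a polylogarithmic factor, how well the problem can be approximated when the benchmark is its optimum for balls $\theta$ times larger. For every fixed discount factor, the best additive error attainable in polynomial time is $\widetilde\Theta(1/\theta)$, unless P = NP. Attaining it requires memory: for stationary policies the error stays above a constant, however large $\theta$ is. Our algorithm rests on a polynomial-time approximation scheme for contamination uncertainty sets. For large models estimated from samples, the same scheme is safe with high probability and has error $e^{-\Omega(\theta^2)}$.

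## 1 Introduction

A policy computed from historical data is rarely deployed without evidence that it is at least as good as the current one, called the *baseline*. Petrik, Chow and Ghavamzadeh [1] obtain such evidence by evaluating both policies in the same model, and letting an adversary choose that model from an uncertainty set. Errors that affect the two policies equally then cancel. They bound the performance loss of the resulting policy and show that computing it is NP-hard. They leave two questions open: which approximation guarantees are possible, and which uncertainty sets make the problem tractable?

The closest later work is by Engelen et al. [2]. They remove a restriction from the reduction in [1], and prove that comparing two policies over rectangular polytopes is coNP-hard and hard for a square-root-sum problem. Their Boolean reduction has a gap that vanishes with the instance size. Suilen and Pérez [3] classify exact threshold problems for the robust return of a single policy. Among algorithms, baseline bootstrapping [4] replaces the objective by a constrained nominal one. The guarantees of [5] keep the objective but assume that it can be optimized.

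In this paper, we ask what it costs to compete with the optimum of [1] in polynomial time. The algorithm must work for the given error bounds, while the benchmark must work for error bounds $\theta$ times larger. Statistical error bounds decay as the inverse square root of the sample size, so this corresponds to giving the algorithm $\theta^2$ times more data. The idea of measuring an approximation by such a scaling is taken from robust optimization [6]. For a fixed discount factor, and assuming P $\ne$ NP for the lower bounds, we obtain the following.

| Setting | Additive error in polynomial time | Result |
|---|---|---|
| $\ell_1$ balls, stationary output | $\Omega(1)$, uniformly in $\theta$ | Theorem 1 |
| $\ell_1$ balls, arbitrary output | $O(1/\theta)$ and $\Omega\big(1/(\theta\log^{3/2}2\theta)\big)$ | Theorems 2 and 3 |
| Contamination sets, no inflation | any constant $\varepsilon>0$ | Theorem 4 |
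| Large sampled models, safety with high probability | $e^{-\Omega(\theta^2)}$ | Theorem 5 |

The algorithm uses a Sherali–Adams relaxation [7], analyzed through pseudo-expectations in the manner of [8]. The reduction behind Theorem 3 follows the long-code method of [9]. Section 2 fixes the notation. Section 3 presents the main results, and Section 4 treats two settings in which more is possible. The longer proofs are in the appendices.

## 2 Preliminaries

A Markov decision process (MDP) has a set $\mathcal X$ of $n$ states, a finite set $\mathcal Z$ of available state-action pairs, known rewards $r:\mathcal Z\to[0,1]$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. Inputs are rational, and $H=1/(1-\gamma)$. We write $\Pi_R$ for the randomized stationary policies and $\Pi_H$ for the randomized history-dependent policies. The baseline $\pi_B$ is stationary and deterministic.

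Nature fixes a transition kernel $\xi$ for the whole run. The *return* is
$$\rho(\pi,\xi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(X_t,A_t)\in[0,1],$$
and value functions $V_\pi^\xi$ are normalized in the same way. An error $\varepsilon$ here is an error $2HR_{\max}\varepsilon$ in the units of [1].

An estimate $\widehat P$ and an error function $e$ define the uncertainty set
$$\Xi(e)=\{\xi:\ \|\xi(\cdot|z)-\widehat P(\cdot|z)\|_1\le e(z)\ \text{ for all }z\in\mathcal Z\}.$$
A pair with $e(z)\ge2$ is completely unknown. We also use *contamination sets* (see, e.g., [10]),
$$\mathcal C(L)=\{\xi:\ \xi(y|z)\ge L(y|z)\ \text{ for all }y,z\},$$
where $L\ge0$ has row sums at most one. For either kind of set $\mathcal U$, the guaranteed improvement of a policy and its optimal values are
$$\zeta(\pi,\mathcal U)=\min_{\xi\in\mathcal U}\big(\rho(\pi,\xi)-\rho(\pi_B,\xi)\big),\qquad \zeta_R(\mathcal U)=\max_{\pi\in\Pi_R}\zeta(\pi,\mathcal U),\qquad \zeta_H(\mathcal U)=\sup_{\pi\in\Pi_H}\zeta(\pi,\mathcal U).$$
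The problem of [1] is to attain $\zeta_R(\Xi(e))$. A policy is *safe* if $\zeta(\pi,\Xi(e))\ge0$.

We use the following standard estimate. If corresponding rows of $\xi$ and $\xi'$ are within $\ell_1$ distance $\alpha$, then
$$|\rho(\pi,\xi)-\rho(\pi,\xi')|\le\gamma H\alpha/2\qquad\text{for all }\pi\in\Pi_H.\tag{1}$$
Indeed, the two runs can be coupled to separate by time $t$ with probability at most $t\alpha/2$, and $(1-\gamma)\sum_t t\gamma^t=\gamma H$.

## 3 Robust Policy Improvement with Inflated Errors

This section studies the following notion of approximation. The parameters $\gamma,\theta,\varepsilon$ are constants unless stated otherwise.

**Definition 1.** Let $\theta\ge1$. A *$(\theta,\varepsilon)$-approximation* is an algorithm that, on every instance, returns a policy $\pi$ with
$$\zeta(\pi,\Xi(e))\ge\zeta_R(\Xi(\theta e))-\varepsilon.$$
The action probabilities of $\pi$ must be computable in polynomial time.

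The exact problem is the case $(1,0)$. Our lower bounds do not require the output to be safe, while our upper bounds guarantee it.

### 3.1 Policy Class

Randomization is needed for optimality [1]. Our first result shows that memory is needed for efficient approximation.

**Theorem 1.** *Fix $\gamma$ and let $\zeta_0=(1-\gamma)\gamma^5/64$. It is NP-hard to distinguish $\zeta_R(\Xi(e))\ge\zeta_0$ from $\zeta_R(\Xi(e))\le\frac{39}{40}\zeta_0$, even if $e=2$ on three pairs and $e=0$ elsewhere. Unless P = NP, for no $\theta\ge1$ and $\varepsilon<\zeta_0/40$ is there a polynomial-time $(\theta,\varepsilon)$-approximation with stationary output.*

The proof is in Appendix A. The theorem applies in particular to the polynomial-time methods of [1, 4], all of which return stationary policies.

### 3.2 Performance Bound

With memory, the error tends to zero as $\theta$ grows. The performance bound that [1] proves for the exact solution can be kept at the same time.

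**Theorem 2.** *For all $\gamma$ and $\theta\ge1$, there is a polynomial-time $(\theta,2H/\theta)$-approximation whose output $\pi$ is safe. If the true kernel $P^\star$ lies in $\Xi(e)$ and has optimal policy $\pi^\star$, then also*
$$\Phi(\pi):=\rho(\pi^\star,P^\star)-\rho(\pi,P^\star)\le\min\Big\{\gamma H\big(\|e_{\pi^\star}\|_{1,u^\star_{\pi^\star}}+\|e_{\pi_B}\|_{1,u^\star_{\pi_B}}\big),\ \Phi(\pi_B)\Big\},$$
*where $\|e_\pi\|_{1,u^\star_\pi}$ is the mean of $e$ under the occupancy distribution of $\pi$ in $P^\star$.*

We derive this from the algorithm of Section 3.4.

### 3.3 Computational Complexity

The rate $1/\theta$ is optimal up to a polylogarithmic factor, even when there is only one binary decision to make.

**Theorem 3.** *For every $\gamma$ there is $c_\gamma>0$ such that, for every $\theta\ge1$, the following holds with some*
$$\beta\ge\frac{c_\gamma}{\theta\log_2^{3/2}(2\theta)}.$$
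*Consider MDPs with exactly two deterministic stationary policies, $\pi_B$ and $\pi_1$. It is NP-hard to distinguish the cases*

- *(a) $\zeta(\pi_1,\Xi(\theta e))\ge\beta/2$;*
- *(b) $\zeta(\pi_1,\Xi(e))\le-\beta$ and $\zeta_H(\Xi(e))=0$.*

*Unless P = NP, there is no polynomial-time $(\theta,\beta/6)$-approximation.*

The proof is in Appendix B. Already for $\theta=1$, the theorem strengthens both hardness statements of [1], for optimization and for evaluation, to a constant gap at any fixed discount factor. Since the optimum is zero in case (b), it also excludes every multiplicative approximation.

### 3.4 Approximate Algorithm

Theorem 3 rules out an approximation scheme for $\ell_1$ balls. Contamination sets admit one, even when every transition of the baseline is uncertain.

**Theorem 4.** *Given $L$ and $\varepsilon\in(0,1)$, Algorithm 1 returns a policy $\tilde\pi\in\Pi_H$ and a certificate $\hat c$ such that*
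$$\zeta(\tilde\pi,\mathcal C(L))\ \ge\ \hat c\ \ge\ \zeta_R(\mathcal C(L))-\varepsilon.$$
*Its running time is $(2|\mathcal Z|)^{\widetilde O(H^7/\varepsilon^6)}$ times a polynomial in the input length.*

In a contamination set, nature has the same destinations available at every pair. A destination matters only through two numbers: its values under the two policies. A short list of destinations therefore describes nature's strategy approximately. The algorithm solves a linear relaxation that requires a proof of improvement against each such list. Set
$$\eta=\frac{\varepsilon}{26H},\quad K=\lceil\eta^{-2}\rceil,\quad s=\lceil2\eta^{-2}\ln(4K)\rceil,\quad T=\lceil H\ln(1/\eta)\rceil,\quad d=(K+1)(2s+2)T.$$
Note that $\gamma^T\le\eta$.

**Jumps.** Every $\xi\in\mathcal C(L)$ has the form $\xi(\cdot|z)=L(\cdot|z)+(1-\|L(\cdot|z)\|_1)\,\nu(\cdot|z)$ for a kernel $\nu$. Let policy 1 be $\pi\in\Pi_R$, and let policy 2 be $\pi_B$. A *step* draws an action, giving a pair $z$. With probability $1-\gamma$, the process then stops and pays a Bernoulli$(r(z))$ amount. Otherwise it moves to $y$ with probability $L(y|z)$, and with the remaining probability it *jumps from $z$* to a state drawn from $\nu(\cdot|z)$. The expected payment is the value of the policy.

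Let $y$ be a state or the distribution $p_0$. Run policy $i$ from $y$ until it stops, jumps, or completes $T$ steps. Let $b_i(y)$ be the expected payment of this segment, and let $M_i(y,z)$ be the probability that it ends in a jump from $z$. Written as sums over paths, these are polynomials of degree at most $T$ in the variables $\pi(a|x)$. Their coefficients are nonnegative and do not involve $\nu$.

**Sketches.** A *sketch* is a list $\tau=((y_j,t_j))_{j\le k}$ with $1\le k\le K$, $y_j\in\mathcal X$ and $t_j\in\{0,\frac1s,\dots,1\}^2$. It claims that policy $i$ has value $t_{j,i}$ at $y_j$. A *routing* $\kappa$ gives a distribution $\kappa(\cdot|z)$ on $\{1,\dots,k\}$ for each pair $z$. Put
$$w_i(y)=b_i(y)+\sum_zM_i(y,z)\sum_j\kappa(j|z)\,t_{j,i}.$$
A *test* is a triple $h=(j,i,\sigma)$ with $j\le k$, $i\in\{1,2\}$ and $\sigma=\pm1$. For a distribution $\lambda_\tau$ on tests, define
$$S_\tau(\kappa)=w_1(p_0)-w_2(p_0)+2H\sum_{h=(j,i,\sigma)}\lambda_\tau(h)\,\sigma\,\big(w_i(y_j)-t_{j,i}\big).\tag{2}$$
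The last term charges nature for false claims. Collecting terms gives
$$S_\tau(\kappa)=A_\tau+\sum_{z,j}\kappa(j|z)B_{\tau,z,j},$$
where $A_\tau$ and $B_{\tau,z,j}$ are polynomials of degree at most $T+1$ in $(\pi,\lambda_\tau)$.

**The linear program.** Treat all $\pi(a|x)$ and $\lambda_\tau(h)$ as indeterminates. They form *blocks* $\pi(\cdot|x)$ and $\lambda_\tau(\cdot)$. A linear functional $F$ on polynomials of degree at most $d$ is *consistent* if
$$\sum_{\omega\in\text{block}}F[m\omega]=F[m]$$
for every block and every monomial $m$ of degree less than $d$.

The program $\mathrm{LP}(c)$ asks for consistent functionals $\widetilde{\mathbb E}$ and $F_{\tau,z}$. We require that $\widetilde{\mathbb E}[1]=1$, that $\widetilde{\mathbb E}$ is nonnegative on monomials, and that
$$F_{\tau,z}[m]\le\widetilde{\mathbb E}[mB_{\tau,z,j}],\qquad \widetilde{\mathbb E}[mA_\tau]+\sum_zF_{\tau,z}[m]\ge c\,\widetilde{\mathbb E}[m]\tag{3}$$
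for all $\tau,z,j$ and all monomials $m$ of degree at most $d-T-1$.

> **Algorithm 1.**
> 1. Find the largest $c\in\eta\mathbb Z\cap[-1,1]$ for which $\mathrm{LP}(c)$ is feasible, together with a solution $\widetilde{\mathbb E}$.
> 2. Define $\tilde\pi$ as follows. At time $t<T$, let $m=\prod_{t'<t}\pi(A_{t'}|X_{t'})$ be the monomial of the history, and play $a$ with probability $\widetilde{\mathbb E}[m\,\pi(a|X_t)]/\widetilde{\mathbb E}[m]$. From time $T$ on, follow $\pi_B$.
> 3. Return $\tilde\pi$ and $\hat c=c-23H\eta$.

The denominator in step 2 is positive on every history that can occur. The functional $\widetilde{\mathbb E}$ need not come from any distribution over stationary policies. The algorithm executes it directly, which is how it avoids Theorem 1. Theorem 4 is proved in Appendix C.

*Proof of Theorem 2.* We form three candidate policies, each with a certificate that bounds $\zeta(\cdot,\Xi(e))$ from below, and return the one with the largest certificate. The first is $\pi_B$, with certificate $0$. This ensures safety, and for $\theta\le2$ it also gives the claimed approximation.

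For $\theta>2$, define
$$L(\cdot|z)=0\ \text{ if }\theta e(z)\ge2,\qquad L(\cdot|z)=\widehat P(\cdot|z)\ \text{ otherwise}.\tag{4}$$
Then $\mathcal C(L)\subseteq\Xi(\theta e)$, and every kernel in $\Xi(e)$ is rowwise within $2/\theta$ of a kernel in $\mathcal C(L)$. The second candidate is the output of Algorithm 1 with $\varepsilon=2/\theta$. By (1), the number $\hat c-2\gamma H/\theta$ is a valid certificate for it. Since $1+\gamma H=H$, this number is at least $\zeta_R(\Xi(\theta e))-2H/\theta$.

The third candidate is the optimal robust MDP policy, with certificate
$$\max_\pi\min_{\xi\in\Xi(e)}\rho(\pi,\xi)-\max_{\xi\in\Xi(e)}\rho(\pi_B,\xi).$$
The policy and its certificate are computable in polynomial time for fixed $\gamma$ [11]. By [1, Appendix B], every deterministic stationary $\pi$ and every $\xi\in\Xi(e)$ satisfy $|\rho(\pi,\xi)-\rho(\pi,P^\star)|\le\gamma H\|e_\pi\|_{1,u^\star_\pi}$. Applying this to $\pi^\star$ and $\pi_B$ shows that the certificate is at least
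$$\Phi(\pi_B)-\gamma H\big(\|e_{\pi^\star}\|_{1,u^\star_{\pi^\star}}+\|e_{\pi_B}\|_{1,u^\star_{\pi_B}}\big).$$
The true improvement of the output is $\Phi(\pi_B)-\Phi(\pi)$. It is at least every certificate, which gives the bound on $\Phi(\pi)$. ∎

## 4 Further Policy Improvement Methods

We now describe a case in which the running time becomes small, and a case in which the error does.

### 4.1 Solving a Small Linear Program

Write $\top$ and $\bot$ for absorbing states with a single action, zero error, and rewards $1$ and $0$, respectively. The hard instances of Theorems 1 and 3 contain both.

**Proposition 1.** *Suppose that the MDP contains $\top$ and $\bot$. One linear program with $O(|\mathcal Z|)$ variables and constraints yields a safe policy $\pi$, with one bit of memory, such that*
$$\zeta(\pi,\Xi(e))\ge\zeta_H(\Xi(\theta e))-2\gamma H/\theta.$$
*Here $\gamma$ and $\theta$ may be part of the input.*

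*Proof.* Take $L$ from (4), and let $\mathcal Z_0$ be the set of its zero rows. For $\pi\in\Pi_H$, let $\mu(z)$ be the expected discounted number of visits to $z$, up to and including the first visit to $\mathcal Z_0$. This vector is the same for all $\xi\in\mathcal C(L)$, and it satisfies
$$\mu\ge0,\qquad\sum_a\mu(y,a)=p_0(y)+\gamma\sum_zL(y|z)\mu(z).$$
Conversely, every solution is realized by playing $a$ at $y$ with probability proportional to $\mu(y,a)$. Let $\mu_B$ be the vector of the baseline. Subject to these constraints, maximize
$$J(\mu)=(1-\gamma)\,r^{\mathsf T}(\mu-\mu_B)-\gamma\sum_{z\in\mathcal Z_0}\big(\mu_B(z)-\mu(z)\big)_+.$$

Nature holds any policy to improvement $J(\mu)$ by sending $z\in\mathcal Z_0$ to $\top$ if $\mu(z)<\mu_B(z)$, and to $\bot$ otherwise. Now consider the policy that realizes $\mu$ and follows $\pi_B$ after its first visit to $\mathcal Z_0$. Under $\xi\in\mathcal C(L)$, its improvement is
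$$(1-\gamma)\,r^{\mathsf T}(\mu-\mu_B)+\gamma\sum_{z\in\mathcal Z_0}\big(\mu(z)-\mu_B(z)\big)\,\xi(\cdot|z)^{\mathsf T}V^\xi_{\pi_B}\ \ge\ J(\mu).$$
Hence $\max J=\zeta_H(\mathcal C(L))\ge\zeta_H(\Xi(\theta e))$. Return this policy for a maximizer if $\max J\ge2\gamma H/\theta$, and return $\pi_B$ otherwise. The claim follows from (1). ∎

### 4.2 Solving a Sampled Model

Suppose that $\widehat P(\cdot|z)$ is the empirical distribution of a fixed number $N(z)$ of independent draws from $P^\star(\cdot|z)$. The error function of [1, Appendix A] is
$$e(z)=\sqrt{\frac2{N(z)}\ln\frac{|\mathcal Z|2^n}{\delta}},$$
with unsampled pairs treated as unknown. Safety in $P^\star$ is then guaranteed with probability $1-\delta$. A contamination set can provide the same guarantee, at a much lower cost than Theorem 3 allows for worst-case safety.

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1)$ and $n\ge128H^2\varepsilon^{-2}\ln(|\mathcal Z|/\delta)$. Let $k\le n$ be a known bound on the support sizes of the rows of $P^\star$, and put*
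$$\theta=\max\Big\{1,\ 4\sqrt{(k/n)\ln(8H/\varepsilon)}\Big\}.$$
*Within the time bound of Theorem 4, one can compute a policy $\pi$ such that, with probability at least $1-\delta$,*
$$\rho(\pi,P^\star)-\rho(\pi_B,P^\star)\ge\max\{0,\ \zeta_R(\Xi(\theta e))-\varepsilon\}.$$

The proof is in Appendix D. The choice $k=n$ is always valid and gives error $8He^{-\theta^2/16}$. If $k\le n/(16\ln(8H/\varepsilon))$, then $\theta=1$. In that case the true improvement is at least the NP-hard optimum for the same data, less $\varepsilon$.

## 5 Conclusion

For each fixed discount factor, the polynomial-time error of robust baseline regret minimization under inflation $\theta$ is $\widetilde\Theta(1/\theta)$, unless P = NP. Stationary policies cannot achieve this rate efficiently. Contamination sets admit an approximation scheme, which gives exponentially smaller error for sampled models.

The general algorithm establishes polynomial time, but its exponent is far too large for practical use. Our bounds also leave a factor $\log^{3/2}\theta$, and they do not determine the dependence on $H$. Outside Proposition 1, the benchmark is the stationary optimum of [1], and we do not know whether it can be replaced by $\zeta_H$.

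## A Proof of Theorem 1

Given a family of four-element sets of Boolean variables, it is NP-hard to distinguish whether some assignment is nonconstant on every set, or every assignment is nonconstant on at most $9/10$ of the sets [12]. For each set $S$ and each $\sigma\in\{0,1\}$, form a clause $C=(S,\sigma)$ stating that some variable in $S$ equals $\sigma$. Then either all clauses can be satisfied, or every assignment violates at least $1/20$ of them.

**Construction.** Besides $\top$ and $\bot$, the MDP has the following states.

- States $W,U_0,U_1$ have one action each, with nominal successor $\bot$ and error $2$.
- For $\sigma\in\{0,1\}$, a relay state $R_\sigma$ moves to $U_\sigma$.
- Each variable $i$ is a state. Its action $\sigma\in\{0,1\}$ moves to $U_\sigma$. A third action, used by the baseline, moves to $\bot$.
- Each clause $C=(S,\sigma)$ is a state. The baseline action moves uniformly to $\{R_0,R_1\}$. For each $i\in S$, action $i$ has reward $\gamma^4/16$ and moves uniformly to $\{i,R_{1-\sigma}\}$.

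All unspecified rewards and errors are zero, so $\Xi(\theta e)=\Xi(e)$ for every $\theta\ge1$. Let $w=\gamma/4$ and $\beta=(1-\gamma)\gamma^4/16$, so that $\zeta_0=w\beta$. The run starts at a uniform clause with probability $w$, and at $W$ otherwise. Write $D=V_\pi^\xi-V_{\pi_B}^\xi$.

**Satisfiable instances.** Let $\pi$ play a satisfying assignment at the variables and a satisfying variable at each clause. From a clause, both policies reach the uniform distribution on $\{U_0,U_1\}$ in two steps. Thus, for every $\xi\in\Xi(e)$,
$$D(C)=\beta+\gamma^2\big(D(U_0)+D(U_1)\big)/2.$$
At variables, $D\ge0$ because the baseline has value zero. At single-action states, $D\ge\gamma\min D$. These relations force $\min D\ge0$. Hence $D(C)\ge\beta$ for every clause, and $\zeta(\pi,\Xi(e))\ge\zeta_0$.

**Decoding a policy.** Let $\pi\in\Pi_R$ satisfy $\zeta(\pi,\Xi(e))>\frac{39}{40}\zeta_0$. For $C=(S,\sigma)$, put
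$$q_C=\sum_{i\in S}\pi(i|C),\qquad f_C=\sum_{i\in S}\pi(i|C)\big(1-\pi(\sigma|i)\big).$$
Let $C=(S,\sigma)$ attain $f=\max_{C'}f_{C'}$. Suppose that nature sends $W$ to $C$, $U_\sigma$ to $\top$, and $U_{1-\sigma}$ to $\bot$. Then $D(C)=\beta q_C-\gamma^3f/2$ and $D(W)=\gamma D(C)$, while every clause $C'$ has $D(C')\le\beta+\gamma^3f/2$. Therefore
$$0\le p_0^{\mathsf T}D\le\beta-\frac{\gamma^3f}2\big(\gamma(1-w)-w\big)\le\beta-\frac{\gamma^4f}4,$$
which gives $f\le1/4$.

Set variable $i$ to $1$ exactly when $\pi(1|i)>1/2$. A violated clause $C$ has $f_C\ge q_C/2$, and hence $q_C\le1/2$. Under $\widehat P$, the improvement of $\pi$ is $\zeta_0$ times the mean of $q_C$. This mean exceeds $39/40$, so fewer than $1/20$ of the clauses are violated. The decoding takes polynomial time, which proves both claims. ∎

## B Proof of Theorem 3

### B.1 Tools

A *unique game* is a distribution on triples $(u,v,\varphi)$, where $u$ is a left vertex, $v$ is a right vertex, and $\varphi$ is a permutation of $[R]$. Its value is the maximum, over labelings $A$, of $\Pr[\varphi(A(u))=A(v)]$. The 2-to-2 games theorem ([13]; see [14]) implies that for every $\sigma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\sigma$.

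Give $[q]^R$ the uniform measure, and let $m\ge2$. The noise operator $\mathsf N$ independently keeps each coordinate with probability $1/m$ and otherwise resamples it uniformly. The influence $I_j^{\le k}(f)$ is the sum of the squared Fourier coefficients of $f$ that have degree at most $k$ and involve coordinate $j$. It is convex in $f$. For $[0,1]$-valued $f$, it is at most $1$, and $\sum_jI_j^{\le k}(f)\le k$.

**Lemma 1.** *For all $q,m\ge2$ and $c,\alpha>0$, there are $k$ and $\tau>0$, independent of $R$, with the following property. If $g,z:[q]^R\to[0,1]$ satisfy $\mathbb Eg\le c^2/4$ and $\max_jI_j^{\le k}(g)<\tau$, then*
$$\langle g,\mathsf Nz\rangle\le c\,\mathbb Ez+c\,2^{-m^2}+\alpha.$$

*Proof.* By [15, Theorem 3.1], there are $k$ and $\tau$ for which the influence condition implies $\langle g,\mathsf Nz\rangle\le\langle U_{1/m}G,Z\rangle+\alpha$. Here $U_{1/m}$ is the Ornstein–Uhlenbeck operator, and $G,Z$ are indicators of half-lines with Gaussian measures $\mathbb Eg$ and $\mathbb Ez$. Put $p=m^2$. Since $1/m\le(p-1)^{-1/2}$, Gaussian hypercontractivity [16] gives $\|U_{1/m}G\|_p\le\|G\|_2\le c/2$. By Hölder's inequality and the weighted AM–GM inequality,
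$$\langle U_{1/m}G,Z\rangle\le c\,(2^{-p})^{1/p}(\mathbb Ez)^{1-1/p}\le c\,(2^{-p}+\mathbb Ez).\qquad∎$$

### B.2 Construction

It suffices to treat all $\theta\ge\theta_0(\gamma)$, for a constant $\theta_0(\gamma)$. The instances for $\theta_0$ then serve for smaller $\theta$. Set
$$m=\big\lceil\sqrt{2\log_2\theta}\,\big\rceil,\qquad c=\frac1{6m},\qquad q=\Big\lceil\frac{4\theta}{c^2}\Big\rceil,\qquad\beta=\frac{\gamma^4c}{2q}.$$
Then $\beta=\Theta\big(\gamma^4/(\theta\log^{3/2}\theta)\big)$ and $2^{-m^2}\le\theta^{-2}$. For large $\theta$, we thus have $m\ge2$, $H\beta\le1$ and $c\,2^{-m^2}\le\beta/4$. Apply Lemma 1 with $\alpha=\beta/8$ to obtain $k$ and $\tau$. Take a unique game with soundness $\sigma<\beta\tau^2/(32k)$.

Besides $\top$ and $\bot$, the MDP has the following states, where $w$ ranges over $[q]^R$.

- At the initial state $x_0$, the baseline action moves to a left vertex $u$ drawn from its marginal. The other action, $a_1$, moves to $\top$ with probability $c$, and otherwise to a copy $\bar u$ of such a vertex.
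- Both $u$ and $\bar u$ nominally move to $(u,w)$ for a uniform $w$. The error at $u$ is $2/q$.
- From $(u,w)$, draw $(v,\varphi)$ conditionally on $u$, obtain $w'$ by applying the noise to $w\circ\varphi^{-1}$, and move to $(v,w')$.
- Each $(v,w)$ has nominal successor $\top$ and error $2$.

All other errors are zero. Every reward is $1$, except for reward $0$ at $\bot$ and reward $1-H\beta$ for the baseline action at $x_0$. Since $q$ and $R$ are constants, the construction takes polynomial time.

Fix $\xi\in\Xi(\theta e)$, and write $\ell=1-V_{\pi_B}^\xi\in[0,1]$. Define the $[0,1]$-valued functions
$$z_v(w)=\ell(v,w),\qquad f_u(w)=\big(1-q^R\,\xi((u,w)\,|\,u)\big)_+,\qquad g_v(w)=\mathbb E_{(u,\varphi)|v}\,f_u(w\circ\varphi).$$
The mean of $f_u$ is the mass that nature removes at $u$. Hence both $\mathbb Ef_u$ and $\mathbb Eg_v$ are at most $\theta/q\le c^2/4$. The Bellman equations give
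$$\mathbb E_u\ell(\bar u)=\gamma^2\,\mathbb E_v\mathbb Ez_v,\qquad \mathbb E_u\ell(u)\ge\gamma^2\,\mathbb E_v\big[\mathbb Ez_v-\langle g_v,\mathsf Nz_v\rangle\big].$$
The inequality uses $\ell\ge0$, and it is an equality if all removed mass goes to $\top$. The advantage of $a_1$ at $x_0$, relative to the baseline, is therefore
$$\Delta=\beta+\gamma\big(\mathbb E_u\ell(u)-(1-c)\,\mathbb E_u\ell(\bar u)\big)\ \ge\ \beta+\gamma^3\,\mathbb E_v\big[c\,\mathbb Ez_v-\langle g_v,\mathsf Nz_v\rangle\big],\tag{5}$$
with equality in the same case. The improvement of any policy is $\Delta$ times its expected discounted number of uses of $a_1$.

### B.3 Analysis

**Value at least $1/3$ gives case (b).** Let $A$ be an optimal labeling. At $u$, nature redirects to $\top$ all the mass of words with $w_{A(u)}=1$. It sends $(v,w)$ to $\bot$ if $w_{A(v)}=1$, and to $\top$ otherwise. This kernel lies in $\Xi(e)$, and
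$$f_u(w)=\mathbf 1\{w_{A(u)}=1\},\qquad z_v(w)=\gamma\,\mathbf 1\{w_{A(v)}=1\}.$$
The inner product $\langle f_u(\cdot\circ\varphi),\mathsf Nz_v\rangle$ is at least $\gamma/(mq)$ for a satisfied constraint, and it is always nonnegative. Equality in (5) gives
$$\Delta\le\beta+\frac{\gamma^4}q\Big(c-\frac1{3m}\Big)=-\beta.$$
The state $x_0$ is never revisited. A policy that starts with $a_1$ with probability $p$ thus has improvement at most $-p\beta$.

**Value at most $\sigma$ gives case (a).** Fix $\xi\in\Xi(\theta e)$. Call $v$ *influential* if $I_j^{\le k}(g_v)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, with probability at least $\tau/2$ over $(u,\varphi)$ given $v$, we have $I^{\le k}_{\varphi^{-1}(j)}(f_u)\ge\tau/2$.

Each $f_u$ has at most $2k/\tau$ coordinates with influence this large. Label $u$ by a uniform one, if there is any. If the influential vertices have mass $b$, this labeling has expected value at least $b\tau^2/(4k)$. Hence $b\le\beta/8$.

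Lemma 1 applies to all other $v$, and the bracket in (5) is always at least $-1$. Therefore
$$\Delta\ge\beta-(\beta/4+\beta/8+\beta/8)=\beta/2.$$
Since $\pi_1$ uses $a_1$ at time zero, its improvement is at least $\beta/2$.

**Approximation algorithms.** Let $p$ be the probability that the output of a $(\theta,\beta/6)$-approximation starts with $a_1$. Its improvement under $\widehat P$ is $p\beta$, so $p\ge1/3$ when the game has value at most $\sigma$. When the value is at least $1/3$, we have $-p\beta\ge-\beta/6$, so $p\le1/6$. Computing $p$ distinguishes the two cases. ∎

## C Proof of Theorem 4

We show that $\mathrm{LP}(c)$ is feasible for $c$ close to the optimum, and that every feasible solution gives a good policy.

### C.1 Feasibility

**Lemma 2.** *$\mathrm{LP}(c)$ is feasible whenever $c\le\zeta_R(\mathcal C(L))-2H\eta$.*

*Proof.* Let $\pi$ be an optimal stationary policy. Fix a sketch $\tau$ and a routing $\kappa$. Consider the kernel in $\mathcal C(L)$ whose jumps from $z$ land at $y_j$ with probability $\kappa(j|z)$, and let $V_1,V_2$ be its two value functions. Put
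$$E=\max_{j,i}|V_i(y_j)-t_{j,i}|,\qquad E'=\max_{j,i}|w_i(y_j)-t_{j,i}|.$$
Decompose the run at its first jump. We have $\sum_zM_i(y,z)\le\gamma$, and the process survives $T$ steps with probability $\gamma^T\le\eta$. Hence every start $y$, including $p_0$, satisfies
$$|V_i(y)-w_i(y)|\le\gamma E+\eta.$$
It follows that $E\le E'+\gamma E+\eta$, so $E\le H(E'+\eta)$. This in turn gives $|V_i(p_0)-w_i(p_0)|\le H(E'+\eta)$. Consequently,
$$\max_{\lambda_\tau}S_\tau(\kappa)=w_1(p_0)-w_2(p_0)+2HE'\ \ge\ V_1(p_0)-V_2(p_0)-2H\eta\ \ge\ c.$$
The score is affine in each of $\kappa$ and $\lambda_\tau$. By the minimax theorem, one distribution $\lambda_\tau$ works for all routings, which means that
$$A_\tau+\sum_z\min_jB_{\tau,z,j}\ge c.$$
Let $\widetilde{\mathbb E}$ be evaluation at the point $(\pi,(\lambda_\tau)_\tau)$. Let $F_{\tau,z}$ be $\widetilde{\mathbb E}$ multiplied by the value of $\min_jB_{\tau,z,j}$ at that point. These functionals solve $\mathrm{LP}(c)$. ∎

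### C.2 Experiments driven by a solution

Fix any solution of $\mathrm{LP}(c)$. An *experiment* is a finite randomized procedure that makes at most $d$ adaptive queries to blocks. Each query returns one indeterminate from the block. The *weight* of an outcome is the product of the procedure's own coin probabilities and the indeterminates returned. The *polynomial* of a real output $Y$ is the sum, over outcomes, of $Y$ times the weight. The polynomial of an event is that of its indicator.

Answer a query by $\omega$ with probability $\widetilde{\mathbb E}[m\omega]/\widetilde{\mathbb E}[m]$, where $m$ is the product of the earlier answers. This makes the experiment an ordinary probability space, in which $\mathbb EY$ equals $\widetilde{\mathbb E}$ applied to the polynomial of $Y$. The following facts hold within the degree bound $d$.

1. The total weight of an experiment can be deleted from a product without changing the value of any consistent functional. To see this, sum out the coins and queries from last to first.
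2. If $Y\le Y'$ on all outcomes, then their polynomials satisfy the same inequality under $\widetilde{\mathbb E}[P\,\cdot\,]$, for every $P$ with nonnegative coefficients.
3. Consecutive repetitions of an experiment are exchangeable given the past, because weights multiply and multiplication is commutative.

### C.3 The guarantee of the policy

**Lemma 3.** *The policy obtained from any solution of $\mathrm{LP}(c)$ satisfies $\zeta(\tilde\pi,\mathcal C(L))\ge c-23H\eta$.*

*Proof.* Fix $\xi\in\mathcal C(L)$, with jump kernel $\nu$. The experiments below are used only in the analysis, so they may depend on $\nu$.

A *rollout* of policy $i$ from $y$ simulates at most $T$ steps under $\xi$. Policy 1 obtains its action at $x$ by querying $\pi(\cdot|x)$. The output is the payment, or $0$ if the process has not stopped. Let $R_i(y)$ be its polynomial. By the definition of $\tilde\pi$,
$$\rho(\tilde\pi,\xi)-\rho(\pi_B,\xi)\ge G-\eta,\qquad\text{where }G=\widetilde{\mathbb E}[R_1(p_0)-R_2(p_0)].\tag{6}$$
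An *estimate* at $y$ is the pair of averages of $s$ rollouts of each policy. It lies in $\{0,\frac1s,\dots,1\}^2$. By Fact 1, the polynomial of its $i$-th coordinate can be replaced by $R_i(y)$.

**Step 1: growing a sketch.** Start with an arbitrary state $y_1$. Whenever a state $y_j$ is chosen, take two estimates $t_j$ and $t_j'$ there. The second estimate never influences later choices. Given $\tau_k=((y_j,t_j))_{j\le k}$ with $k\le K$, choose $y_{k+1}$ as follows.

- Select $(p_0,1)$ or $(p_0,2)$, each with probability $1/(2H+2)$. With the remaining probability, query $\lambda_{\tau_k}$ for a test $(j,i,\sigma)$ and select $(y_j,i)$.
- Simulate the selected policy from the selected start until it stops, jumps, or completes $T$ steps. If it jumps from $z$, draw $y_{k+1}\sim\nu(\cdot|z)$. Otherwise put $y_{k+1}=y_1$.

Choosing a state and taking its two estimates uses at most $(2s+2)T$ queries, so the whole experiment uses at most $d$. We need two bounds on its outcome.

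First, let $d_k=\min_{j\le k}\|t_{k+1}-t_j\|_\infty$. For $0<u\le1$, the points $t_{k+1}$ with $d_k>u$ are pairwise more than $u$ apart in the unit square. There are at most $4/u^2$ of them. On every outcome, therefore,
$$\frac1K\sum_{k\le K}d_k\le\frac1K\int_0^1\min\{K,4/u^2\}\,du\le\frac4{\sqrt K}\le4\eta.\tag{7}$$

Second, by Fact 3, we may randomly swap corresponding rollouts of $t_j$ and $t'_j$ without changing their joint law. Thus $t'_{j,i}-t_{j,i}$ has the law of $s^{-1}\sum_{l\le s}\epsilon_la_l$, where $|a_l|\le1$ and the $\epsilon_l$ are uniform signs, independent of each other and of the $a_l$. It is therefore sub-Gaussian with variance proxy $1/s$. The maximal inequality, which requires no independence, gives
$$\mathbb E\max_{j\le K}\|t'_j-t_j\|_\infty\le\sqrt{2\ln(4K)/s}\le\eta.\tag{8}$$

**Step 2: applying the constraints.** Fix $k\le K$. For a sketch $\tau$ of length $k$, let $P_\tau$ be the polynomial of the event $\tau_k=\tau$, in the experiment ended after the estimates at $y_k$. Its coefficients are nonnegative, and $\sum_\tau\widetilde{\mathbb E}[P_\tau]=1$. Its degree is at most $d-(2s+2)T$, so all products below respect the degree bounds.

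For a pair $z$, consider the following *rounding experiment*. Draw $y\sim\nu(\cdot|z)$, take an estimate $t$ at $y$, and let $J$ index a point $t_J$ of $\tau$ nearest to $t$ in the $\ell_\infty$ norm. Let $\kappa_\tau(j|z)$ be the polynomial of the event $J=j$. Let $D_\tau(z)$ be the polynomial of $\|t-t_J\|_\infty$.

The constraints (3) extend by linearity to polynomials with nonnegative coefficients. Together with Fact 1, the first constraint gives
$$\sum_j\widetilde{\mathbb E}\big[P_\tau\,\kappa_\tau(j|z)\,B_{\tau,z,j}\big]\ge F_{\tau,z}\Big[P_\tau\sum_j\kappa_\tau(j|z)\Big]=F_{\tau,z}[P_\tau].$$
Sum over $z$, apply the second constraint, and then sum over $\tau$. This yields
$$c\le\sum_\tau\widetilde{\mathbb E}\big[P_\tau\,S_\tau(\kappa_\tau)\big].\tag{9}$$

**Step 3: undoing the rounding.** Put $Q_i(z)=\sum_y\nu(y|z)R_i(y)$. Apply Facts 1 and 2 to the rounding experiment. For every $P$ with nonnegative coefficients, they give
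$$\Big|\widetilde{\mathbb E}\Big[P\Big(\sum_j\kappa_\tau(j|z)\,t_{j,i}-Q_i(z)\Big)\Big]\Big|\le\widetilde{\mathbb E}[P\,D_\tau(z)].$$
In (9), replace each $w_i(y)$ by $W_i(y)=b_i(y)+\sum_zM_i(y,z)Q_i(z)$. By (2), the right side changes by at most
$$\sum_{\tau,z}\widetilde{\mathbb E}\Big[P_\tau\Big(M_1(p_0,z)+M_2(p_0,z)+2H\sum_{h=(j,i,\sigma)}\lambda_\tau(h)M_i(y_j,z)\Big)D_\tau(z)\Big].$$
By the rule for choosing $y_{k+1}$, this equals $(2H+2)\,\mathbb E\big[d_k\mathbf 1\{y_{k+1}\text{ arose from a jump}\}\big]$. It is at most $4H\,\mathbb Ed_k$.

**Step 4: truncation.** The polynomial $W_i(y)$ is that of an extended rollout, which is allowed $T$ further steps after a first jump made within its first $T$ steps. The extended and ordinary rollouts have the same output unless the process survives $T$ steps. That event is decided by the experiment's own stopping coins, and it has probability $\gamma^T$. Hence, for $P$ with nonnegative coefficients,
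$$0\le\widetilde{\mathbb E}\big[P\,(W_i(y)-R_i(y))\big]\le\eta\,\widetilde{\mathbb E}[P].$$
Replacing each $W_i$ by $R_i$ thus costs at most $(2H+2)\eta\le4H\eta$. We obtain
$$c\le G+4H\,\mathbb Ed_k+4H\eta+2H\sum_\tau\sum_{h=(j,i,\sigma)}\widetilde{\mathbb E}\big[P_\tau\,\lambda_\tau(h)\,\sigma\,(R_i(y_j)-t_{j,i})\big].\tag{10}$$

**Step 5: the tests.** On the event $\tau_k=\tau$, the state $y_j$ is fixed, and the outcome of its second estimate affects nothing else. We can therefore write $P_\tau=P'\Gamma$, where $\Gamma$ is the total weight of that estimate. Let $\Gamma_i$ be the polynomial of the estimate's $i$-th coordinate. By Fact 1,
$$\widetilde{\mathbb E}[P_\tau\lambda_\tau(h)R_i(y_j)]=\widetilde{\mathbb E}[P'\lambda_\tau(h)R_i(y_j)]=\widetilde{\mathbb E}[P'\Gamma_i\,\lambda_\tau(h)].$$
The double sum in (10) is thus $\mathbb E[\sigma(t'_{j,i}-t_{j,i})]$, in the experiment that grows $\tau_k$ and then queries $\lambda_{\tau_k}$ for $(j,i,\sigma)$. By (8), it is at most $\eta$.

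Finally, average (10) over $k\le K$ and use (7). This gives $c\le G+22H\eta$. By (6), the improvement of $\tilde\pi$ under $\xi$ is at least $c-23H\eta$. ∎

### C.4 Completing the proof

By Lemma 2, Algorithm 1 finds $c\ge\zeta_R(\mathcal C(L))-3H\eta$. By Lemma 3,
$$\zeta(\tilde\pi,\mathcal C(L))\ge\hat c\ge\zeta_R(\mathcal C(L))-26H\eta=\zeta_R(\mathcal C(L))-\varepsilon.$$
There are at most $K(n(s+1)^2)^K$ sketches, each with at most $4K$ tests. Each of the $O(1/\eta)$ linear programs therefore has $(|\mathcal Z|s)^{O(Kd)}$ variables and constraints. Its coefficients have bit length polynomial in $T$ and the input length. Since $Kd=\widetilde O(H^7/\varepsilon^6)$, the time bound follows. ∎

## D Proof of Theorem 5

Put $\alpha=\varepsilon/(8H)$ and $t=\sqrt{\ln(1/\alpha)}$, so that $t^2>2$. Fix a pair $z$, and abbreviate $N=N(z)$, $p=P^\star(\cdot|z)$ and $\hat p=\widehat P(\cdot|z)$. If $N\le\theta^2n/4$, set $L(\cdot|z)=0$. Otherwise set
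$$L(y|z)=\big(\sqrt{\hat p(y)}-t/\sqrt N\big)_+^2.$$

**Containment.** We have $e(z)>1.1\sqrt{n/N}$. In the first case, this gives $\theta e(z)\ge2$. In the second case, $0\le\hat p(y)-L(y|z)\le2t\sqrt{\hat p(y)/N}$. By Cauchy–Schwarz, every $\xi\in\mathcal C(L)$ then satisfies
$$\|\xi(\cdot|z)-\hat p\|_1\le2\big(1-\|L(\cdot|z)\|_1\big)\le4t\sqrt{k/N}\le\theta\sqrt{n/N}.$$
Thus $\mathcal C(L)\subseteq\Xi(\theta e)$. The factor $1.1$ leaves room to round $L$ down to rational numbers, which can only decrease the quantity $Y_z$ below.

**Distance from the true kernel.** Let $Y_z=\sum_y(L(y|z)-p(y))_+$. This vanishes in the first case. In the second case, $N>\max\{n/4,\,4t^2k\}$.

For a state $y$ with $p(y)>0$, put $g=\sqrt N\big(\sqrt{\hat p(y)}-\sqrt{p(y)}\big)$. The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, so the Chernoff bound gives $\Pr[g>u]\le e^{-u^2}$ for $u\ge0$. Integrating this tail shows that both $\mathbb E(g-t)_+$ and $\mathbb E(g-t)_+^2$ are at most $\alpha$. Since $\sqrt{L(y|z)}\le\sqrt{p(y)}+(g-t)_+/\sqrt N$ and $k/N<1/8$, we get
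$$\mathbb EY_z\le\alpha\big(2\sqrt{k/N}+k/N\big)\le\alpha.$$

Each $L(y|z)$ is a nondecreasing, 1-Lipschitz function of $\hat p(y)$. Changing one sample therefore changes $Y_z$ by at most $1/N$. McDiarmid's inequality and the assumption on $n$ give
$$\Pr[Y_z>2\alpha]\le e^{-2N\alpha^2}\le e^{-n\alpha^2/2}\le\delta/|\mathcal Z|.$$
So with probability at least $1-\delta$, all $Y_z$ are at most $2\alpha$. On this event, raise the deficient entries of each row of $P^\star$ to $L$, and remove the same mass from entries above $L$. The result is a kernel in $\mathcal C(L)$ whose rows are within $4\alpha$ of those of $P^\star$.

**The policy.** Run Algorithm 1 on $L$ with accuracy $\varepsilon/2$. By containment, $\hat c\ge\zeta_R(\Xi(\theta e))-\varepsilon/2$. On the event above, (1) shows that the true improvement of $\tilde\pi$ is at least $\hat c-4H\alpha=\hat c-\varepsilon/2$. Return $\tilde\pi$ if $\hat c\ge\varepsilon/2$, and return $\pi_B$ otherwise. ∎
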